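# An Elementary Proof of Asymptotic Linearity for Flexible Covariate Adjustments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rothe (2020) shows that, in a randomized experiment with a known propensity score bounded away from zero and one, the efficient influence function estimator of the average treatment effect is asymptotically linear, and he bounds the remainder. The covariate adjustment has to converge uniformly, and its stochastic part has to satisfy a polynomial $L_2$ bracketing entropy bound with exponent below two. His argument rests on a maximal inequality whose standard proof combines chaining, Bernstein's inequality and adaptive truncation. This paper gives a short, self-contained proof that needs neither of the last two. Approximating each function from below makes all increments of the chain nonnegative, and sums of independent nonnegative variables have sub-Gaussian lower tails. We obtain the original remainder bound for every exponent below two, under two conventions that the original statement leaves implicit: the entropy bound applies to a class that contains the estimation error, and the entropy constant is not too small. Examples show that the statement fails if either convention is dropped.

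**JEL Classification:** C13, C14, C21

**Keywords:** *Treatment effects, randomized experiment, bracketing entropy, maximal inequality, chaining.*

## 1. INTRODUCTION

An analyst who runs an experiment knows the assignment probabilities. Rothe (2020) shows how much freedom this knowledge gives in adjusting for covariates. He estimates the average treatment effect by averaging the efficient influence function (EIF), evaluated at the true propensity score and an estimated outcome regression. His main result, Theorem 1, is an asymptotically linear expansion of this estimator with explicit remainder rates. The regression estimate may be misspecified and may converge slowly, provided that it converges uniformly and obeys a bracketing entropy bound.

The original proof is brief because its one hard step is a citation of the bracketing maximal inequality (van der Vaart, 1998, Corollary 19.35). The proof of that inequality descends from Bass (1985) and Ossiander (1987). It approximates each function by a chain of increasingly accurate brackets, and cuts the chain at a level that depends on both the function and the sample point, so that Bernstein's inequality applies to the pieces. Pollard (2002) gives an account of this *adaptive truncation*. The argument is delicate enough that a recent introduction to the subject states the inequality and omits the proof (Sen, 2026, Section 4.3).

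In this paper, we prove the expansion from first principles and without truncation. We treat the two tails of the empirical process separately. For the lower tail, we approach each function by an increasing sequence. The increments are then nonnegative, so their downward fluctuations are sub-Gaussian with a scale given by their $L_2$ norm, however large their supremum norm is. A union bound finishes the argument, and a change of sign gives the upper tail. The only probabilistic tools are Markov's inequality and the union bound.

Both ingredients are known. The lower tail bound can be found in Maurer (2003). Increasing chains of lower brackets appear in van de Geer and Lederer (2013, Section 6.1), who follow van de Geer (2000) and Ossiander (1987). Theirs is the closest argument to ours, but it goes on to truncate the chain. Our contribution is the observation that the two ingredients together make truncation unnecessary. We are not aware of an earlier proof of this kind.

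Other work on covariate adjustment avoids bracketing by changing the problem. Cross-fitting allows a conditional variance calculation, but it alters the estimator (Wager et al., 2016; Chernozhukov et al., 2018). The results without cross-fitting in Bannick et al. (2023) and Qiu (2025) use uniform entropy conditions, which differ from the condition studied here.

Section 2 introduces the model and explains the idea. Section 3 states the theorem and compares it with the original wording. Section 4 shows that the same argument proves the general bracketing inequality, and Section 5 concludes. The Appendix contains the proofs; Sections A.1–A.3 are the whole proof of the theorem.

## 2. SETUP

This section fixes notation, recalls why existing proofs truncate, and describes our alternative.

**2.1. Model.** The data $(Y_i,T_i,X_i)$, $i=1,\dots,n$, are i.i.d. The treatment $T_i\in\{0,1\}$ is independent of the potential outcomes $(Y_i(0),Y_i(1))$ given the covariates $X_i$, and $Y_i=Y_i(T_i)$. The propensity score $\pi(x)=\mathbb P(T_i=1\mid X_i=x)$ is known and lies in $[\kappa,1-\kappa]$ for some $\kappa>0$. The target is $\tau=\mathbb E(Y_i(1)-Y_i(0))$. For a function $m(t,x)$, put

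$$\psi_i(m)=m(1,X_i)-m(0,X_i)+\frac{T_i(Y_i-m(1,X_i))}{\pi(X_i)}-\frac{(1-T_i)(Y_i-m(0,X_i))}{1-\pi(X_i)}.$$

The EIF estimator is $\hat\tau=n^{-1}\sum_{i=1}^n\psi_i(\hat\mu)$. Here $\hat\mu$ is an estimate of the outcome regression, which may depend on the whole sample.

**2.2. Brackets.** Let $P$ be the distribution of $Z_i=(T_i,X_i)$. All functions are real-valued and measurable. We write $Pf=\int f\,dP$, $\|f\|_2=(Pf^2)^{1/2}$, $\|f\|_\infty=\sup|f|$, and

$$\mathbb G_nf=\frac1{\sqrt n}\sum_{i=1}^n\big(f(Z_i)-Pf\big).$$

An $\epsilon$-bracket is a set $[l,u]=\{f:l\le f\le u\}$ with $\|u-l\|_2\le\epsilon$. The smallest number of $\epsilon$-brackets that cover a class $\mathcal F$ is denoted by $N_2(\epsilon,\mathcal F)$. Unlike Rothe (2020), we do not require the endpoints to belong to $\mathcal F$. This can only lower $N_2$, and so weakens the assumptions.

**2.3. Existing Proofs.** Chaining, which goes back to Kolmogorov and Dudley (1967), writes each $f\in\mathcal F$ as a sum of *links*, the differences between successive approximations. Suppose that $\mathcal F$ is uniformly bounded and that $\log N_2(\epsilon,\mathcal F)$ is of order $\epsilon^{-\alpha}$. The links at level $k$ have $L_2$ norm of order $2^{-k}$, and the logarithm of their number is of order $2^{\alpha k}$. Their supremum norms, however, need not shrink. Bernstein's inequality therefore bounds the largest value of $|\mathbb G_ng|$ over these links $g$ by a multiple of

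$$2^{-(1-\alpha/2)k}+2^{\alpha k}/\sqrt n .$$

The second term is not summable. Stopping the chain at level $K$ leaves an error of order $\sqrt n\,2^{-K}$, and for $\alpha>1$ no choice of $K$ keeps both contributions bounded.

The standard remedy introduces a truncation level for every $k$. At each sample point, the chain stops when the bracket width first exceeds the current level. One then bounds the truncated links, the fluctuations of the stopped remainders, and their means, and finally tunes the levels to balance these terms.

**2.4. One-Sided Chaining.** For a nonnegative link, the troublesome second term is needed only in the upper tail. A rare large value can push a sample mean far above its expectation, but its absence cannot pull the mean far below. We therefore use approximations

$$f_0\le f_1\le f_2\le\dots\le f$$

and bound only $-\mathbb G_nf$. The links $f_k-f_{k-1}$ are nonnegative, so the second term never appears. The remainder $f-f_K$ is also nonnegative, which gives the deterministic bound $-\mathbb G_n(f-f_K)\le\sqrt n\,P(f-f_K)$. This tends to zero as $K\to\infty$ with $n$ fixed. No truncation levels or stopping rule are needed.

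## 3. THEORETICAL RESULTS

We now state the expansion and the two lemmas behind it.

**3.1. Regularity Conditions.** Let $a_n,b_n,c_n$ be positive constants, let $\alpha\in(0,2)$, and let $\mu_n$ and $\bar\mu$ be non-random functions. One should think of $\bar\mu$ as the limit of $\hat\mu$, of $\mu_n-\bar\mu$ as its bias, and of $\hat\mu-\mu_n$ as its stochastic part.

**Assumption 1.** $\|\mu_n-\bar\mu\|_\infty=O(b_n)$.

**Assumption 2.** *For every $\eta>0$ there are a constant $L\ge1$ and non-random classes $\mathcal M_n^*$ such that, for all large $n$:*

*(i) $\mathbb P(\hat\mu-\mu_n\in\mathcal M_n^*)\ge1-\eta$;*

*(ii) $\|m\|_\infty\le La_n$ for all $m\in\mathcal M_n^*$;*

*(iii) $\log N_2(\epsilon,\mathcal M_n^*)\le L(1+c_n\epsilon^{-\alpha})$ for $0<\epsilon<a_n$.*

These conditions are slightly weaker than those used in the original proof, as Section 3.3 explains.

**3.2. Treatment Effect Estimation.** Split the error of the linear approximation into

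$$R_n=\frac1{\sqrt n}\sum_{i=1}^n\big(\psi_i(\hat\mu)-\psi_i(\mu_n)\big),\qquad B_n=\frac1{\sqrt n}\sum_{i=1}^n\big(\psi_i(\mu_n)-\psi_i(\bar\mu)\big),$$

so that $\sqrt n(\hat\tau-\tau)=n^{-1/2}\sum_{i=1}^n(\psi_i(\bar\mu)-\tau)+R_n+B_n$.

**Theorem 1.** *Under Assumptions 1–2,*

$$R_n=O_P\big(c_n^{1/2}a_n^{1-\alpha/2}+a_n\big),\qquad \mathbb E(B_n)=0,\qquad \mathbb E(B_n^2)=O(b_n^2).\tag{3.1}$$

*In particular, if $a_n^\alpha=O(c_n)$, then*

$$\sqrt n(\hat\tau-\tau)=\frac1{\sqrt n}\sum_{i=1}^n(\psi_i(\bar\mu)-\tau)+O_P\big(c_n^{1/2}a_n^{1-\alpha/2}\big)+O_P(b_n),\tag{3.2}$$

*and the last term has mean zero.*

The second statement is the conclusion of Theorem 1 in Rothe (2020). Our proof starts from the lower tail bound for nonnegative variables (Maurer, 2003), whose short proof we include.

**Lemma 1.** *Let $g\ge0$ and $\|g\|_2\le\sigma$, where $\sigma>0$. Then, for all $\lambda,v>0$,*

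$$\mathbb E\exp(-\lambda\mathbb G_ng)\le\exp(\lambda^2\sigma^2/2)\qquad\text{and}\qquad \mathbb P\big(-\mathbb G_ng>\sigma\sqrt{2v}\big)\le e^{-v}.$$

One-sided chaining makes this bound uniform over a class.

**Lemma 2.** *Let $a,s>0$ and $\alpha\in(0,2)$. Suppose that $\|f\|_\infty\le a$ for all $f\in\mathcal F$, and that $\log N_2(2^{-k}a,\mathcal F)\le s2^{\alpha k}$ for all integers $k\ge1$. Then for every $n$, outside an event of probability at most $2/(e^s-1)$,*

$$\sup_{f\in\mathcal F}|\mathbb G_nf|\le C_\alpha a\sqrt s,\qquad\text{where } C_\alpha=8\sum_{k\ge1}\sqrt k\,2^{-(1-\alpha/2)k}<\infty .$$

Randomization makes $R_n$ the value of $\mathbb G_n$ at a linear image of $\hat\mu-\mu_n$. Theorem 1 then follows from Lemma 2, with $a$ of order $a_n$ and $s$ of order $1+c_na_n^{-\alpha}$.

**3.3. Relation to the Original Statement.** Given classes $\mathcal M_n$, write $\mathcal M_n(r)=\{m\in\mathcal M_n:\|m\|_\infty\le ra_n\}$. The hypotheses in Rothe (2020) are as follows.

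- **(R1)** $\|\hat\mu-\mu_n\|_\infty=O_P(a_n)$ and $\|\mu_n-\bar\mu\|_\infty=O(b_n)$, with $a_n=o(1)$ and $b_n=o(1)$.
- **(R2)** $\mathbb P(\hat\mu-\mu_n\in\mathcal M_n)\to1$, and $N_2(\epsilon,\mathcal M_n(1))\le C\exp(c_n\epsilon^{-\alpha})$ for $\epsilon<a_n$, with $c_n=o(a_n^{\alpha-2})$.

The source prints the ball as $\|m-\mu_n\|_\infty\le a_n$. Since $m$ stands for the already centered function $\hat\mu-\mu_n$, we center the ball at zero, as the original proof requires. Two further conventions are implicit.

First, the entropy bound must apply to a class that contains $\hat\mu-\mu_n$. The original proof uses $\mathbb P(\hat\mu-\mu_n\in\mathcal M_n(1))\to1$, and in that case Assumption 2 holds with $\mathcal M_n^*=\mathcal M_n(1)$. Alternatively, one can keep only the $O_P(a_n)$ bound in (R1) and impose the entropy bound on every $\mathcal M_n(r)$, with constants depending on $r$. Assumption 2 then holds with $\mathcal M_n^*=\mathcal M_n(r)$ for a large $r$ depending on $\eta$. Theorem 1 covers both readings.

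Second, (3.2) presumes that $a_n^\alpha=O(c_n)$. Under (R1), this holds whenever $c_n$ is bounded away from zero. It can always be arranged by replacing $c_n$ with $\max\{c_n,a_n^\alpha\}$, which preserves (R2). Moreover, under the rate conditions in (R1)–(R2), the bound (3.1) gives $R_n+B_n=o_P(1)$ with or without this convention.

Neither convention is a limitation of our method, because the statement is false without it.

**Proposition 1.** *Let $X_i$ be uniform on $[0,1]$, $\pi\equiv1/2$, $\mu_n=\bar\mu=0$ and $\alpha\in(0,2)$.*

*(i) There is an estimator $\hat\mu$ that satisfies (R1)–(R2) literally, with $c_n=1$, and for which $R_n\to\infty$.*

*(ii) Let $a_n=o(1)$ and $c_n=o(a_n^{\alpha-2})$ be any positive sequences for which $a_n^\alpha=O(c_n)$ fails. Then there are $\hat\mu$ and $b_n$ that satisfy (R1)–(R2), with $\hat\mu-\mu_n\in\mathcal M_n(1)$ always, and for which (3.2) fails.*

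Since $\mu_n=0$ in both examples, they do not depend on where the ball is centered.

## 4. GENERAL FUNCTION CLASSES

The simplification does not rely on uniform boundedness or on the polynomial form of the entropy bound. The same chain proves the general inequality that the original argument cites, with explicit constants. This result is not needed for Theorem 1. Here the $Z_i$ are i.i.d. on any measurable space, and $\mathbb E^*$ denotes outer expectation.

**Proposition 2.** *Let $\mathcal F$ be a nonempty class with $|f|\le F$ for all $f\in\mathcal F$, where $\delta=\|F\|_2\in(0,\infty)$. Put $J=\int_0^\delta\sqrt{\log N_2(\epsilon,\mathcal F)}\,d\epsilon$. Then, for every $n$,*

$$\mathbb E^*\sup_{f\in\mathcal F}\mathbb G_nf\le8\sqrt2\,J\qquad\text{and}\qquad\mathbb E^*\sup_{f\in\mathcal F}|\mathbb G_nf|\le\delta+16\sqrt2\,J .$$

The term $\delta$ is customarily absorbed into the integral by replacing $\log N_2$ with $1+\log N_2$. It corresponds to the term $a_n$ in (3.1).

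## 5. CONCLUSIONS

Under a uniform rate and a bracketing entropy bound, the expansion of the EIF estimator follows from randomization, a one-sided exponential inequality, and a union bound along an increasing chain. Adaptive truncation serves to control both tails of each link at once. It can be dropped when each tail of the process is given its own chain.

## A. PROOFS

**A.1. Proof of Lemma 1.** Put $\theta=\lambda/\sqrt n$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$,

$$\mathbb E\,e^{-\theta g(Z_i)}\le1-\theta Pg+\theta^2\sigma^2/2\le\exp(-\theta Pg+\theta^2\sigma^2/2).$$

Multiply by $e^{\theta Pg}$ and take the product over $i$. By independence, this gives the first claim. The second follows from Markov's inequality with $\lambda=\sqrt{2v}/\sigma$. □

**A.2. Proof of Lemma 2.** For each $k\ge1$, fix a minimal cover of $\mathcal F$ by $2^{-k}a$-brackets. For each $f\in\mathcal F$, choose a bracket $[l_k,u_k]$ of the $k$th cover that contains $f$, and define

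$$f_0=-a,\qquad f_k=\max\{f_{k-1},l_k\},\qquad g_k=f_k-f_{k-1}.$$

Then $f_0\le f_1\le\dots\le f$. Since $f-f_0\le2a$ and $f-f_k\le u_k-l_k$ for $k\ge1$, we have $\|f-f_k\|_2\le2^{1-k}a$ for all $k\ge0$. As $0\le g_k\le f-f_{k-1}$, it follows that

$$g_k\ge0\qquad\text{and}\qquad\|g_k\|_2\le2^{2-k}a .$$

The link $g_k$ is determined by $l_1,\dots,l_k$. As $f$ varies, it therefore ranges over at most $e^{v_k}$ functions, where $v_k=ks2^{\alpha k}$. Apply Lemma 1 with $v=2v_k$ to each of them. By the union bound, outside an event of probability at most

$$\sum_{k\ge1}e^{v_k}e^{-2v_k}\le\sum_{k\ge1}e^{-ks}=\frac1{e^s-1},$$

we have $-\mathbb G_ng_k\le2^{3-k}a\sqrt{v_k}$ simultaneously for all $k$ and all $f$. These bounds sum to $C_\alpha a\sqrt s$.

Now $\mathbb G_nf_0=0$ because $f_0$ is constant, and $-\mathbb G_n(f-f_K)\le\sqrt n\,P(f-f_K)$ because $f-f_K\ge0$. Outside the same event, for every $f$ and every $K$,

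$$-\mathbb G_nf=-\sum_{k=1}^K\mathbb G_ng_k-\mathbb G_n(f-f_K)\le C_\alpha a\sqrt s+\sqrt n\,2^{1-K}a .$$

Letting $K\to\infty$ gives $-\mathbb G_nf\le C_\alpha a\sqrt s$ for all $f\in\mathcal F$. The class $-\mathcal F$ satisfies the same hypotheses, which gives the other tail. □

**A.3. Proof of Theorem 1.** We have $\psi_i(m)-\psi_i(m')=D(m-m')(Z_i)$, where $D$ is the linear map

$$Dm(t,x)=\Big(1-\frac t{\pi(x)}\Big)m(1,x)-\Big(1-\frac{1-t}{1-\pi(x)}\Big)m(0,x).$$

Evaluated at $Z_i$, both weights have mean zero given $X_i$. Both are bounded by $1/\kappa$ in absolute value. For bounded $m$, this gives $P(Dm)=0$ and $\|Dm\|_\infty\le2\|m\|_\infty/\kappa$. Hence $B_n=\mathbb G_nD(\mu_n-\bar\mu)$ has mean zero and variance at most $4\kappa^{-2}\|\mu_n-\bar\mu\|_\infty^2=O(b_n^2)$.

To bound $R_n$, fix $\eta>0$, take $L$ and $\mathcal M_n^*$ from Assumption 2, and let $n$ be large. Enlarging $L$ preserves the assumption, so we may suppose that $2/(e^L-1)\le\eta$. Put $\mathcal F=\{Dm:m\in\mathcal M_n^*\}$. Whenever $\hat\mu-\mu_n\in\mathcal M_n^*$, we have $|R_n|\le\sup_{f\in\mathcal F}|\mathbb G_nf|$.

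Brackets for $\mathcal M_n^*$ yield brackets for $\mathcal F$. If $m$ lies in the $\epsilon$-bracket $[l,u]$, then $Dm\in[Dl-w,Dl+w]$, where

$$w(t,x)=\frac{(u-l)(0,x)+(u-l)(1,x)}\kappa .$$

Each treatment arm has conditional probability at least $\kappa$, so $\mathbb E\big((u-l)(t,X_i)^2\big)\le\epsilon^2/\kappa$ for $t=0,1$. The new bracket therefore has size $2\|w\|_2\le\gamma\epsilon$, where $\gamma=4\kappa^{-3/2}$.

Set $a=\gamma La_n$ and $s=L(1+c_na_n^{-\alpha})$. Every $f\in\mathcal F$ satisfies $\|f\|_\infty\le2La_n/\kappa\le a$, and for $k\ge1$,

$$\log N_2(2^{-k}a,\mathcal F)\le\log N_2(2^{-k}a_n,\mathcal M_n^*)\le L\big(1+c_na_n^{-\alpha}2^{\alpha k}\big)\le s2^{\alpha k}.$$

Since $s\ge L$, Lemma 2 and Assumption 2(i) show that, with probability at least $1-2\eta$,

$$|R_n|\le C_\alpha a\sqrt s\le C_\alpha\gamma L^{3/2}\big(a_n+c_n^{1/2}a_n^{1-\alpha/2}\big).$$

This proves (3.1). If $a_n^\alpha=O(c_n)$, then $a_n=O(c_n^{1/2}a_n^{1-\alpha/2})$. Also $B_n=O_P(b_n)$ by Markov's inequality, and (3.2) follows. □

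**A.4. Proof of Proposition 1.** The variables $S_i=1-2T_i$ are independent symmetric signs. In both examples $\hat\mu(0,\cdot)=0$, so that $B_n=0$ and $R_n=n^{-1/2}\sum_{i=1}^nS_i\,\hat\mu(1,X_i)$.

(i) Take $a_n=b_n=n^{-1/4}$ and $\mathcal M_n=\{0\}\cup\{m:\|m\|_\infty=2a_n\}$. Let $\hat\mu(1,x)=-2a_n$ if $x$ is the covariate value of a treated unit, and $\hat\mu(1,x)=2a_n$ otherwise. Then $\hat\mu\in\mathcal M_n$ and $\mathcal M_n(1)=\{0\}$, so (R1)–(R2) hold with $c_n=1$. The $X_i$ are almost surely distinct, and hence $R_n=2a_n\sqrt n\to\infty$.

(ii) Let $\hat\mu(t,x)=\xi_na_nt$, where $\xi_n=1$ if $\sum_iS_i\ge0$ and $\xi_n=-1$ otherwise. Let $\mathcal M_n$ consist of the two functions $\pm a_nt$, and put $b_n=c_n^{1/2}a_n^{1-\alpha/2}=o(1)$. Then (R1)–(R2) hold with $C=2$, and $\hat\mu\in\mathcal M_n(1)$. The ratio $R_n/a_n=|n^{-1/2}\sum_iS_i|$ converges in distribution to the absolute value of a standard normal variable. Equation (3.2) asserts that $R_n=O_P(b_n)$, which would force $a_n=O(b_n)$. This is equivalent to $a_n^\alpha=O(c_n)$, a contradiction. □

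**A.5. Proof of Proposition 2.** We may assume that $J<\infty$. Put $\epsilon_k=2^{1-k}\delta$ and $H_k=\log N_2(\epsilon_k,\mathcal F)$, which is then finite. Build the chain of Section A.2 from minimal covers by $\epsilon_k$-brackets, starting at $f_0=-F$. Then $\|f-f_k\|_2\le\epsilon_k$ for $k\ge0$. The links at level $k$ are nonnegative, have norm at most $\epsilon_{k-1}$, and number at most $\exp(H_1+\dots+H_k)$.

Let $U_k$ be the maximum of $-\mathbb G_ng$ over these links. By Jensen's inequality and Lemma 1,

$$\exp(\lambda\,\mathbb EU_k)\le\exp\big(H_1+\dots+H_k+\lambda^2\epsilon_{k-1}^2/2\big)\qquad\text{for all }\lambda>0.$$

Optimizing over $\lambda$ gives

$$\mathbb EU_k\le\epsilon_{k-1}\sqrt{2(H_1+\dots+H_k)}\le\sqrt2\,\epsilon_{k-1}\sum_{j=1}^k\sqrt{H_j}.$$

As in Section A.2, for every $K$,

$$\sup_{f\in\mathcal F}(-\mathbb G_nf)\le\mathbb G_nF+\sum_{k=1}^KU_k+\sqrt n\,\epsilon_K .$$

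Take expectations and let $K\to\infty$. Since $\mathbb E(\mathbb G_nF)=0$ and $\sum_{k\ge j}\epsilon_{k-1}=8(\epsilon_j-\epsilon_{j+1})$, and since $N_2$ is nonincreasing in $\epsilon$,

$$\mathbb E^*\sup_{f\in\mathcal F}(-\mathbb G_nf)\le8\sqrt2\sum_{j\ge1}(\epsilon_j-\epsilon_{j+1})\sqrt{H_j}\le8\sqrt2\,J .$$

Applying this bound to $-\mathcal F$ proves the first claim. For the second, fix $h\in\mathcal F$. Then $\mathbb E|\mathbb G_nh|\le\delta$, and

$$\sup_{f\in\mathcal F}|\mathbb G_nf|\le|\mathbb G_nh|+\sup_{f\in\mathcal F}\mathbb G_nf+\sup_{f\in\mathcal F}(-\mathbb G_nf).\qquad\square$$

## REFERENCES

Bannick, M. S., J. Shao, J. Liu, Y. Du, Y. Yi, and T. Ye (2023): "A general form of covariate adjustment in randomized clinical trials," arXiv:2306.10213.

Bass, R. F. (1985): "Law of the iterated logarithm for set-indexed partial sum processes with finite variance," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 70, 591–608.

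Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018): "Double/debiased machine learning for treatment and structural parameters," *Econometrics Journal*, 21, C1–C68.

Dudley, R. M. (1967): "The sizes of compact subsets of Hilbert space and continuity of Gaussian processes," *Journal of Functional Analysis*, 1, 290–330.

Maurer, A. (2003): "A bound on the deviation probability for sums of non-negative random variables," *Journal of Inequalities in Pure and Applied Mathematics*, 4, Article 15.

Ossiander, M. (1987): "A central limit theorem under metric entropy with $L_2$ bracketing," *Annals of Probability*, 15, 897–919.

Pollard, D. (2002): "Maximal inequalities via bracketing with adaptive truncation," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 38, 1039–1052.

Qiu, H. (2025): "Model-agnostic bounds for augmented inverse probability weighted estimators' Wald-confidence interval coverage in randomized controlled trials," arXiv:2512.18898.

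Rothe, C. (2020): "Flexible covariate adjustments in randomized experiments," *Working Paper*, University of Mannheim, version of April 1, 2020.

Sen, B. (2026): "A gentle introduction to empirical process theory and applications," arXiv:2612.41836.

van de Geer, S. (2000): *Empirical Processes in M-Estimation*, Cambridge University Press.

van de Geer, S. and J. Lederer (2013): "The Bernstein–Orlicz norm and deviation inequalities," *Probability Theory and Related Fields*, 157, 225–250. Section numbers refer to arXiv:1111.2450.

van der Vaart, A. (1998): *Asymptotic Statistics*, Cambridge University Press.

Wager, S., W. Du, J. Taylor, and R. J. Tibshirani (2016): "High-dimensional regression adjustments in randomized experiments," *Proceedings of the National Academy of Sciences*, 113, 12673–12678.
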